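# Six Units per Stratum: How Far the Cross-Moment Approach Can Adjust for Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear structural causal model with one latent confounder and one proxy, in a population divided into many small strata. The causal effect is common to all strata, while every other coefficient and every noise distribution may vary. Within one large stratum, Kivva, Salehkaleybar and Kiyavash identify the effect from cross moments when the confounder is non-Gaussian. We determine how small the strata can be. If moments are finite and their conditions hold in each stratum, the cross moments of **six** units from a common stratum identify the effect. Five units do not suffice: we construct two populations with different effects, and a skewed confounder in every stratum, whose five-unit cross moments agree at every order.

We also prove a bound for arbitrary estimators. For a covariate with $K$ levels, $K^{5/6}\,\mathrm{poly}(1/c)$ samples give constant accuracy, where $c$ is the margin by which the assumptions hold. No estimator lowers the exponent $5/6$ while remaining polynomial in $1/c$.

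## 1 Introduction

An observational study usually faces two kinds of confounders. Recorded ones, such as the site or the store, can be handled by comparing units within a stratum. Unrecorded ones call for a proxy and further assumptions. Difference-in-differences (DiD) uses the pre-treatment outcome as the proxy and assumes a common trend.

Kivva, Salehkaleybar and Kiyavash [1] replace the common trend by non-Gaussianity of the confounder in a linear structural causal model (SCM). Their Cross-Moment algorithm computes the effect from joint moments of the treatment, the outcome and the proxy. Their theory has no covariates. In their application they regress the covariates out of the outcome, which can leave a bias when the covariates also change the loadings (Section 3.4).

DiD tolerates such heterogeneity, because two units per stratum identify a common effect. We ask how many units are needed once the common trend is dropped. Throughout, the effect is common to all strata, moments are finite, and the conditions of [1] hold in every stratum. We prove the following.

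- **Six units suffice** (Theorem 1). This number does not depend on the order at which the confounder first differs from a Gaussian. The corresponding estimator minimizes a polynomial in one variable (Theorem 2).
- **Five-unit cross moments do not suffice** (Theorem 3). This is so even if all orders are used and every stratum satisfies the condition of [1] at order three.
- **The optimal exponent in the number of strata is $5/6$** (Corollary 1), among all estimators whose sample size is polynomial in the inverse margin of the assumptions.
- **A known sign of skewness lowers the moment threshold to exactly three** (Theorem 4).

The lower bounds concern moments and polynomial sample sizes. We do not decide whether the exact law of five units determines the effect.

Section 2 sets up the model and Section 3 states the results. Section 4 discusses earlier work and Section 5 concludes. The proofs are in Appendix A.

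## 2 Preliminaries and Notations

We write $\kappa_j(V)$ for the $j$-th cumulant of $V$, and $\kappa(A,B,\dots)$ for a joint cumulant. A *stratum* is an SCM

$$
\begin{aligned}
Z&:=\mu_z+\alpha_zU+\epsilon_z,\\
D&:=\mu_d+\alpha_dU+\epsilon_d,\\
Y&:=\mu_y+\beta D+\gamma U+\epsilon_y,
\end{aligned}\tag{1}
$$

where $U,\epsilon_z,\epsilon_d,\epsilon_y$ are independent and centered, and $\operatorname{Var}U=1$. A *unit* is one draw of the proxy, treatment and outcome $(Z,D,Y)$. Put $v=\operatorname{Var}\epsilon_d$ and $s=\operatorname{Var}\epsilon_z$.

**Assumption 1.** In each stratum, all moments are finite, $\alpha_z\ne0$, $v>0$, and $U$ is not Gaussian.

The Gaussian law is determined by its moments, so $\kappa_j(U)\neq0$ for some $j\ge3$. The least such $j$ is the first order at which the moment condition of [1, Theorem 1] holds for $U$.

A *population with effect $\beta$* is a probability distribution $\Pi$ over strata that satisfy Assumption 1 and share $\beta$. We require a unit from a random stratum to have finite moments of all orders.

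Draw a stratum from $\Pi$, and then draw $m$ independent units from it. Their joint distribution is the *$m$-unit law* of $\Pi$, and its moments are the *$m$-unit cross moments*. Covariances and cumulants are always taken within a stratum, and $\mathbb E_\Pi$ averages over strata.

For finite-sample statements we use a quantitative form of Assumption 1. Let $n\ge3$ and $0<c\le1/2$.

**Assumption 2 (the class $\mathcal C_n(c)$).** The quantities $|\alpha_z|$, $v$ and $\max_{3\le j\le n}|\kappa_j(U)|$ are at least $c$. The coefficients and intercepts in (1) have absolute value at most $1/c$. The four exogenous variables have $L^{2n}$ norm at most $1/c$.

### 2.1 DiD and Cross-Moment in Small Strata

The common trend assumption is $\gamma=\alpha_z$. It gives

$$\beta=\mathbb E_\Pi\operatorname{Cov}(D,Y-Z)\,/\,\mathbb E_\Pi\operatorname{Var}D,$$

and both expectations are two-unit cross moments.

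At order three, clearing denominators in the formula of [1] gives

$$
\begin{aligned}
&\operatorname{Cov}(D,Y)\kappa(D,Z,Z)-\operatorname{Cov}(Z,Y)\kappa(D,D,Z)\\
&\qquad=\beta\,\big[\operatorname{Var}(D)\kappa(D,Z,Z)-\operatorname{Cov}(Z,D)\kappa(D,D,Z)\big].
\end{aligned}
$$

The bracket equals $v\alpha_d\alpha_z^2\kappa_3(U)$ and can average to zero. Multiplying by $\kappa(D,Z,Z)$ fixes its sign. Estimating the factors from separate units then takes eight units, and the equation is still empty when $U$ is symmetric. We therefore start from different identities.

## 3 Methodology: Six-Unit Algorithm

For linear combinations $A,B,C$ of $Z,D,Y$ and for $j\ge3$, let

$$T_j(A,B;C)=\operatorname{Cov}(A,C)\operatorname{Cov}(B,C^{j-1})-\operatorname{Cov}(B,C)\operatorname{Cov}(A,C^{j-1}).$$

For every $j$, three units estimate $T_j$ without bias. Indeed, Andréief's identity, which follows by expanding both determinants, gives

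$$
T_j(A,B;C)=\tfrac16\,\mathbb E\Big[\det(1,A_i,B_i)_{i=1}^3\,\det(1,C_i,C_i^{j-1})_{i=1}^3\Big].\tag{2}
$$

For a candidate effect $b$, write $Y_b=Y-bD$ and

$$W_n(b)=\sum_{j=3}^n\Big[T_j(Z,Y_b;D)^2+T_j(Z,D;Y_b)^2\Big].$$

Two disjoint triples estimate $W_n(b)$ without bias. The equation $W_n(b)=0$ need not determine $\beta$, but it tells us on which side of $\beta$ a solution lies.

**Lemma 1.** *Fix a stratum satisfying Assumption 1, and let $x=(\beta-b)\alpha_d\gamma$.*

*(a) $W_n(\beta)=0$ for every $n$.*

*(b) If $W_n(b)=0$ and $\kappa_j(U)\ne0$ for some $3\le j\le n$, then $x\le0$.*

*(c) There is $p_0=p_0(n)$ such that $\max(x,0)^n\le c^{-p_0}W_n(b)$ for every stratum in $\mathcal C_n(c)$ and every $|b|\le1/c$.*

The remaining false solutions are removed by three polynomials in the covariances. Substituting (1) gives their values:

$$
\begin{aligned}
F&:=\operatorname{Cov}(Z,D)\big[\operatorname{Cov}(Z,D)\operatorname{Cov}(D,Y)-\operatorname{Cov}(Z,Y)\operatorname{Var}D\big]=-\alpha_z^2v\,\alpha_d\gamma,\\
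\Delta&:=\operatorname{Var}D\operatorname{Var}Z-\operatorname{Cov}(Z,D)^2\ \ge\ \alpha_z^2v,\\
R&:=\operatorname{Cov}(D,Y)\operatorname{Var}Z-\operatorname{Cov}(Z,Y)\operatorname{Cov}(Z,D)=\beta\Delta+s\,\alpha_d\gamma .
\end{aligned}\tag{3}
$$

Since $\operatorname{Cov}(A,B)=\frac12\mathbb E[(A_1-A_2)(B_1-B_2)]$, three disjoint pairs suffice to estimate each of them without bias.

**Theorem 1.** *Two populations with the same six-unit cross moments have the same effect. If every stratum of both has $\kappa_j(U)\ne0$ for some $3\le j\le n$, then moments of order at most $2n+4$ suffice.*

To estimate $\beta$ with accuracy $\rho$, we combine these quantities in the loss

$$\Lambda(b)=C_1W_n(b)-C_2Fb+\tfrac12\Delta b^2-Rb,\tag{4}$$

where $C_2=c^{-5}$, $C_1=c^{-9-p_0}\xi^{1-n}$ and $\xi=c^{12}\rho^2/8$.

> **Algorithm 1 (Six-Unit algorithm).**
> Input: $n,c,\rho$, and groups of six units, each group from one stratum.
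> 1. In each group, estimate $W_n$ from two disjoint triples using (2). Estimate $F,\Delta,R$ from disjoint pairs.
> 2. Insert these estimates in (4) and average over the groups.
> 3. Return a minimizer of the average over $[-1/c,1/c]$.

The average is a polynomial in $b$ of degree at most $2n$. Its global minimum is found by comparing its critical points and the two endpoints.

**Theorem 2.** *For each $n\ge3$ there is $p=p(n)$ such that the following holds for all $c,\rho\in(0,1/2]$. Suppose Algorithm 1 receives at least $(c\rho)^{-p}$ independent groups, from arbitrary strata in $\mathcal C_n(c)$ with a common effect $\beta$. Then its error is at most $\rho$ with probability at least $5/6$.*

### 3.1 Impossibility Result

**Theorem 3.**

*(a) There are populations with effects $0$ and $1$ whose five-unit cross moments agree at every order.*

*(b) Fix $n\ge3$ and $L\ge1$. For all sufficiently small $c$, there are populations with effects $0$ and $1$, each supported on finitely many strata of $\mathcal C_n(c)$, whose five-unit laws are within total variation distance $c^L$.*

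*In both parts, every stratum has Gaussian $\epsilon_z,\epsilon_d,\epsilon_y$. Its confounder is the sum of a Gaussian variable and an independent finitely supported one, and $\kappa_3(U)\ne0$.*

Given the distribution of any one of these strata, the algorithm of [1] stops at its first step and returns the correct effect. In part (b), the coefficients and noise variances converge as $c\to0$ to those of two fixed nondegenerate models. Only the non-Gaussianity becomes weak.

The main ingredient is the following fact about a single random variable.

**Lemma 2.** *Let $Q$ be a real polynomial of degree at most five in the moments $\mathbb EV,\dots,\mathbb EV^L$. If $Q\ge0$ for every finitely supported $V$ and $Q=0$ for every Gaussian $V$, then $Q$ is the zero polynomial.*

The degree bound is sharp, since $\kappa_3^2$ has degree six. Lemma 2 says that the moments of five units cannot certify non-Gaussianity. For example, $\kappa_6$ contains the term $-120(\mathbb EV)^6$ and $\kappa_3^2$ contains $4(\mathbb EV)^6$. Among their linear combinations, five units can estimate only the multiples of $\kappa_6+30\kappa_3^2$. A negative sixth cumulant can therefore hide the squared skewness.

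By duality, a mixture of skewed laws can imitate a mixture of Gaussians in all five-unit moments. We combine this with the non-identifiability of the Gaussian model [1, Theorem 2].

### 3.2 Sample Complexity with a Discrete Covariate

Suppose we observe independent copies of $(X,Z,D,Y)$, where $X$ has an arbitrary distribution on $K$ levels. Each level is a stratum in $\mathcal C_n(c)$, and all levels share $\beta$. Let $N_n(K,c,\rho)$ be the least sample size at which some estimator has error at most $\rho$, with probability at least $2/3$, in every such instance. The estimator may know $n,K,c,\rho$.

**Corollary 1.** *For each $n\ge3$ there is $p'=p'(n)$ such that, for all $K$ and all $c,\rho\in(0,1/2]$,*

$$N_n(K,c,\rho)\le K^{5/6}(c\rho)^{-p'}.$$

*For each $L\ge1$ there is $c_0(n,L)>0$ such that, for all $K$ and all $c\le c_0$,*

$$N_n(K,c,1/3)\ge\min\{K^{5/6},\,c^{-L}\}.$$

*Consequently, a bound $N_n(K,c,1/3)\le K^\theta\,\mathrm{poly}(1/c)$ holds if and only if $\theta\ge5/6$.*

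The effect can thus be estimated with far fewer units than strata. DiD needs fewer still, since pairs with equal covariates already appear among $O(K^{1/2})$ units.

### 3.3 Skewness of Known Sign

**Theorem 4.** *Among populations with $\kappa_3(\alpha_zU)>0$ in every stratum, the three-unit cross moments of order at most five determine the effect. The two-unit cross moments of all orders do not.*

### 3.4 Bias in the Pooled Cross-Moment Estimator

Take two equally likely strata with zero intercepts, $\alpha_d=\gamma=v=1$, and the same skewed law of $U$. Let $\alpha_z=1$ in one and $\alpha_z=2$ in the other. All conditional means vanish, so regressing out the covariate changes nothing.

On the pooled distribution, the algorithm of [1] computes the ratio $\mathbb E[D^2Z]/\mathbb E[DZ^2]=3/5$ and returns

$$\beta+\frac{1-\frac35\cdot\frac32}{2-\frac35\cdot\frac32}=\beta+\frac1{11}.$$

Pooling is therefore biased even when a single loading takes two values.

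## 4 Related work

Identification from non-Gaussianity goes back to the errors-in-variables results of Geary [2] and Reiersøl [3]. The equation $T_3(Z,Y_\beta;D)=0$ uses $D^2$ as an instrument, in the manner of Lewbel [4].

Since [1], Tramontano et al. [5] have allowed several confounders and an edge from the proxy to the treatment. They also show that, with this edge, cumulants of order at most three are insufficient. Nath and Yuan [6] recover latent slopes from cumulants of a single order. Vollmer et al. [7] identify effects from one proxy under conditions on its error mechanism. Kivva et al. [8] use restricted changes between environments in place of a proxy. These identification results start from the distribution or the moments of each environment. Here no stratum's moments can be learned, and the resource we bound is the number of units per stratum.

Our setting is an incidental parameter problem in the sense of Neyman and Scott [9]. Functional differencing [10] likewise looks for restrictions that are free of group effects. Vandermeulen and Scott [11] determine the group size needed to identify a finite mixture of arbitrary distributions, which grows with the number of components. We allow infinitely many components and recover one shared parameter. The number six also appears in Zinger's characterization of a single normal law by its studentized sample (see [12]).

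The closest sample complexity results are those of Zeng et al. [13], who assume no latent confounding. They show that an average effect requires nearly $K$ samples in general, while $N\gg K^{1/2}$ suffices for a homogeneous effect. Corollary 1 gives the exponent for a homogeneous effect in the latent confounder model (1).

Several of our tools are standard. Building priors by moment matching and duality appears in [13, 14]. Turning matched moments into small statistical distance after Gaussian smoothing appears in [14, 15]. Lemma 2 uses the classical $\mathfrak{sl}_2$ action on seminvariants of binary forms, and Lemma 3 below adapts the summation in Borel's lemma on Taylor series. We know of no earlier statement of Lemma 2 or of the thresholds above.

## 5 Conclusion

When only the causal effect is shared across strata, identification from cross moments takes exactly six units per stratum, against two for DiD under a common trend. For a covariate with $K$ levels, the best exponent compatible with polynomial dependence on the margin is $5/6$.

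Two related questions remain open. One is whether the exact law of fewer than six units identifies the effect. The other is the growth in $K$ when $c$ is fixed. By Corollary 1, any smaller exponent must come with a constant that is superpolynomial in $1/c$.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

**(a)** Let $q$ be a polynomial. Since $\epsilon_z$ and $\epsilon_y$ are independent of $D$,

$$\operatorname{Cov}(Z,q(D))=\alpha_z\operatorname{Cov}(U,q(D)),\qquad \operatorname{Cov}(Y_\beta,q(D))=\gamma\operatorname{Cov}(U,q(D)).$$

Hence $T_j(Z,Y_\beta;D)=0$. Since $\epsilon_z$ and $\epsilon_d$ are independent of $Y_\beta$, the same argument gives $T_j(Z,D;Y_\beta)=0$.

**(b)** Let $J_j(A,B;C)$ be obtained from $T_j(A,B;C)$ by replacing each $\operatorname{Cov}(\cdot,C^{j-1})$ with the cumulant $\kappa(\cdot,C,\dots,C)$ of order $j$. As formal power series,

$$\sum_{j\ge1}\kappa(A,\underbrace{C,\dots,C}_{j-1})\frac{t^{j-1}}{(j-1)!}=\mathbb E\Big[A\,\frac{e^{tC}}{\mathbb Ee^{tC}}\Big].$$

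For $j\ge2$, this cumulant is therefore $\operatorname{Cov}(A,q_j(C))$. Here $q_j$ is monic of degree $j-1$, and its coefficients are polynomials in the first $j-1$ moments of $C$. The constant and linear terms of $q_j$ contribute nothing to $J_j$. Thus $J_j$ is a linear combination of $T_3,\dots,T_j$ with such coefficients, and $J_3=T_3$.

Put $\delta=\beta-b$ and $g=\gamma+\delta\alpha_d$. Up to a constant, $Y_b=gU+\delta\epsilon_d+\epsilon_y$. With $k=\kappa_j(U)$ and $w=\kappa_j(\epsilon_d)$, additivity of cumulants gives

$$
\begin{aligned}
J^D_j:=J_j(Z,Y_b;D)&=\alpha_z\alpha_d(g\alpha_d^{j-1}k+\delta w)-(g\alpha_d+\delta v)\alpha_z\alpha_d^{j-1}k\\
&=\alpha_z\alpha_d\delta\,(w-\alpha_d^{j-2}vk),\\
J^Y_j:=J_j(Z,D;Y_b)&=\alpha_zg(\alpha_dg^{j-1}k+\delta^{j-1}w)-(g\alpha_d+\delta v)\alpha_zg^{j-1}k\\
&=\alpha_zg\delta\,(\delta^{j-2}w-g^{j-2}vk).
\end{aligned}\tag{5}
$$

Eliminating $w$,

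$$\alpha_dJ_j^Y-g\delta^{j-2}J_j^D=\alpha_zvk\;g\,\delta\alpha_d\big[(\delta\alpha_d)^{j-2}-g^{j-2}\big].$$

Suppose $x>0$. Then $\delta\alpha_d$ and $\gamma$ have the same sign, so $|g|=|\delta\alpha_d|+|\gamma|\ge\sqrt x$. The bracket has absolute value $|g|^{j-2}-|\delta\alpha_d|^{j-2}\ge|\gamma||g|^{j-3}$. Therefore

$$|\alpha_zvk|\,x^{j/2}\le|\alpha_d|\,|J_j^Y|+|g|\,|\delta|^{j-2}|J_j^D|.\tag{6}$$

If $W_n(b)=0$, the right side vanishes for all $3\le j\le n$. This contradicts $\kappa_j(U)\ne0$.

**(c)** We may assume $x>0$. Choose $j$ with $|k|\ge c$. The left side of (6) is at least $c^3x^{j/2}$. By Assumption 2 and the description of $J_j$ above, the right side is at most $c^{-O_n(1)}W_n(b)^{1/2}$. Square both sides and use $x\le2c^{-3}$ to pass from $x^j$ to $x^n$. ∎

### A.2 Proof of Theorem 1

Let $\Pi$ and $\Pi'$ have the same six-unit cross moments and effects $\beta\ne\beta'$. By (2), $\mathbb E_\Pi W_n(b)$ is a linear combination of six-unit cross moments of order at most $2n+4$. So are the averages of $F$, $\Delta$ and $R$.

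Lemma 1(a) gives $\mathbb E_\Pi W_n(\beta')=\mathbb E_{\Pi'}W_n(\beta')=0$. Hence $W_n(\beta')=0$ for $\Pi$-almost every stratum. We use this for all $n$ in the first claim, and for the given $n$ in the second. By Lemma 1(b),

$$(\beta-\beta')\alpha_d\gamma\le0\qquad\Pi\text{-almost surely}.$$

By (3), $(\beta-\beta')F\ge0$ almost surely under $\Pi$. Exchanging the populations gives $(\beta-\beta')F\le0$ almost surely under $\Pi'$.

The two averages of $F$ agree, so $F=0$ almost surely under both. Hence $\alpha_d\gamma=0$ almost surely under both. Now (3) gives

$$\beta\,\mathbb E_\Pi\Delta=\mathbb E_\Pi R=\mathbb E_{\Pi'}R=\beta'\,\mathbb E_{\Pi'}\Delta=\beta'\,\mathbb E_{\Pi}\Delta.$$

Since $\mathbb E_\Pi\Delta>0$, this is a contradiction. ∎

### A.3 Proof of Theorem 2

Fix a stratum in $\mathcal C_n(c)$ and $|b|\le1/c$. By (3) and Lemma 1(a),

$$\Lambda(b)-\Lambda(\beta)=C_1W_n(b)+\tfrac12\Delta\delta^2-(C_2\alpha_z^2v-s)\,x .$$

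Assumption 2 gives $\Delta\ge c^3$ and $0\le C_2\alpha_z^2v-s\le c^{-9}$. Lemma 1(c) gives

$$\max(x,0)\le\xi+\xi^{1-n}\max(x,0)^n\le\xi+\xi^{1-n}c^{-p_0}W_n(b).$$

By the choice of $C_1$ and $\xi$,

$$\Lambda(b)-\Lambda(\beta)\ge\tfrac12c^3(b-\beta)^2-\tfrac18c^3\rho^2.\tag{7}$$

The same inequality holds for the average $\bar\Lambda$ of the losses of the sampled strata.

The empirical loss $\hat\Lambda$ has mean $\bar\Lambda$. In one group, each of its $2n+1$ coefficients is a polynomial of degree at most $n$ in each unit. Its variance is therefore at most $(c\rho)^{-O_n(1)}$. By Chebyshev's inequality, $(c\rho)^{-p}$ groups ensure

$$\sup_{|b|\le1/c}|\hat\Lambda(b)-\bar\Lambda(b)|\le\tfrac18c^3\rho^2$$

with probability at least $5/6$, for a suitable $p=p(n)$. On this event the minimizer $\hat\beta$ satisfies $\bar\Lambda(\hat\beta)-\bar\Lambda(\beta)\le c^3\rho^2/4$. Then (7) gives $(\hat\beta-\beta)^2\le3\rho^2/4$. ∎

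### A.4 Proof of Lemma 2

We may assume $L\ge3$. Let $\mathcal V\subset\mathbb R^L$ be the convex set of moment vectors of finitely supported laws. The moment vector of a nondegenerate Gaussian is interior to $\mathcal V$. Otherwise, separation would give a nonzero nonnegative polynomial with nonpositive Gaussian expectation.

It follows that any real values $\kappa_1,\kappa_3,\dots,\kappa_L$ are attained by a finitely supported law once $\kappa_2$ is large enough. Indeed, the standardized cumulants tend to those of $N(0,1)$ as $\kappa_2\to\infty$.

Put $a_k=\mathbb EV^k/k!$, with $a_0=1$. The relation

$$\sum_k a_kt^k=\exp\Big(\sum_j\kappa_jt^j/j!\Big)$$

defines an invertible polynomial change of coordinates on $\mathbb R^L$. It preserves weight when $a_k$ and $\kappa_k$ are given weight $k$. Also,

$$j!\,\frac{\partial}{\partial\kappa_j}=\sum_{k\ge j}a_{k-j}\frac{\partial}{\partial a_k}.\tag{8}$$

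Thus differentiating in a cumulant does not raise the degree in $a$. Suppose that $Q\ne0$.

**Step 1: removing the mean and variance.** Replace $Q$ by its leading coefficient as a polynomial in $\kappa_2$. Letting $\kappa_2\to\infty$ shows that the result is nonnegative everywhere. Then take the leading coefficient in $\kappa_1$, which is again nonnegative.

Both operations are repeated derivatives up to positive factors, so the degree in $a$ remains at most five. The resulting polynomial is nonzero and depends only on $\kappa_3,\dots,\kappa_L$. It vanishes at the origin, because $Q$ vanishes on the plane $\kappa_3=\dots=\kappa_L=0$.

Let $P$ be its component of highest weight, and call that weight $w$. Then $P$ is nonconstant, and it is nonnegative by scaling. A nonnegative polynomial has even degree, so $P$ has degree at most **four** in $a$.

Let $r$ be the largest index for which $a_r$ occurs in $P$. Since $P$ is not a function of $\kappa_1,\kappa_2$, we have $r\ge3$. Nonnegativity also forces the degree in $a_r$ to be even. Hence some monomial of $P$ is divisible by $a_r^2$, and

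$$w\ge2r.\tag{9}$$

**Step 2: an $\mathfrak{sl}_2$ action.** Use $a_0$ to homogenize $P$ to a quartic form $\tilde P(a_0,\dots,a_r)$. Define linear maps on $\mathbb R^{r+1}$ by

$$(ea)_k=a_{k-1},\qquad(fa)_k=(k+1)(r-k)a_{k+1},\qquad(ha)_k=(2k-r)a_k,$$

where entries outside $0,\dots,r$ are zero. They satisfy $[e,f]=h$, $[h,e]=2e$ and $[h,f]=-2f$.

Let a matrix $M$ act on quartic forms by $(M\cdot S)(a)=-\nabla S(a)^\top Ma$. This is a Lie algebra representation. By (8), the matrices $e$ and $e^2$ both annihilate $\tilde P$. Here $e^2$ is the matrix that shifts indices by two. Moreover, $h\cdot\tilde P=(4r-2w)\tilde P$.

We use a standard fact about finite-dimensional representations of $\mathfrak{sl}_2$. An $h$-eigenvector annihilated by $e$ has a nonnegative eigenvalue, and if that eigenvalue is zero, $f$ annihilates the vector too.

With (9), this gives $w=2r$ and $f\cdot\tilde P=0$. The monomial divisible by $a_r^2$ must then be $a_0^2a_r^2$.

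**Step 3: the contradiction.** The matrices that annihilate $\tilde P$ form a Lie algebra. It contains

$$[f,[f,e^2]]=2h^2-2(ef+fe).$$

This matrix is diagonal, and its entries at $k=0$ and $k=r$ both equal $2r(r-1)$. It therefore maps each monomial to a multiple of itself, and it multiplies $a_0^2a_r^2$ by $-8r(r-1)\neq0$. So it cannot annihilate $\tilde P$. ∎

### A.5 Proof of Theorem 3

A *mixture* is a nonzero finite measure $\nu$ on probability laws on $\mathbb R^d$ such that $\int\mathbb E_P|V|^k\,d\nu(P)<\infty$ for every $k$. Let $\Phi_L(\nu)$ list the moments of $\int P^{\otimes5}d\nu(P)$ of orders $0,\dots,L$. To *dilate* $\nu$ by $\sigma>0$ is to replace the law of each $V$ by that of $\sigma V$.

**Lemma 3.** *Let $\mathcal A_0,\mathcal A_1$ be nonempty families of mixtures, closed under sums, positive multiples and dilations. Suppose that for every $L$ and all $\nu_i\in\mathcal A_i$ there are $\nu_i'\in\mathcal A_i$ with*

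$$\Phi_L(\nu_0+\nu_0')=\Phi_L(\nu_1+\nu_1').\tag{10}$$

*Then there are two mixtures of mass one, countable sums of members of $\mathcal A_0$ and of $\mathcal A_1$ respectively, whose five-unit moments all agree.*

*Proof.* Start with a pair of equal mass. At step $L\ge1$ the current pair agrees up to order $L-1$. The corrections $\nu_0',\nu_1'$ from (10) then agree with each other up to order $L-1$.

Dilate both corrections by $\sigma$ and multiply them by $\sigma^{-L}$. Moments of order $k$ are multiplied by $\sigma^{k-L}$, so (10) is preserved. Choose $\sigma$ so large that $\int\mathbb E_P|V|^k\,d\nu_i'\le2^{-L}$ for $0\le k<L$, and add the corrections.

Over all steps, the series for each five-unit moment converges absolutely, by Hölder's inequality. The two limits agree at every order. Divide by their common mass. ∎

**Step 1: skewed laws that imitate Gaussians.** Take $d=1$ and $L\ge3$. Let $\mathcal A_0$ consist of the mixtures of finitely many finitely supported laws with $\kappa_3\ne0$. Let $\mathcal A_1$ consist of the mixtures of finitely many nondegenerate Gaussians.

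Index $\Phi_L$ by the distinct monomials in the moments of degree at most five and weight at most $L$. The differences $\Phi_L(\nu_0)-\Phi_L(\nu_1)$ form a convex cone. We claim that it is the whole space.

If not, the cone lies in a closed half-space through the origin. This gives a nonzero polynomial $Q$ of degree at most five with $Q\ge0$ on skewed finitely supported laws and $Q\le0$ on Gaussians. The set $\mathcal V$ is convex with nonempty interior, so its points with $\kappa_3\ne0$ are dense in it. Thus $Q\ge0$ on $\mathcal V$. Gaussian moment vectors lie in $\mathcal V$, so $Q$ vanishes on them. This contradicts Lemma 2.

Hence (10) holds. We obtain two kinds of probability mixtures of skewed, finitely supported laws:

- For each $L$, a mixture $\nu^L$ with finitely many components, whose $\Phi_L$ equals that of a Gaussian mixture.
- By Lemma 3, a countable mixture $\nu^\infty$ that matches one Gaussian mixture at every order.

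**Step 2: Gaussian laws compatible with both effects.** Let

$$\Sigma^*=\begin{pmatrix}2&1&2\\1&3&4\\2&4&9\end{pmatrix}.$$

This is the covariance of $(Z,D,Y)$ in each of the following Gaussian versions of (1).

| $\beta$ | $(\alpha_z,\alpha_d,\gamma)$ | variances of $(\epsilon_z,\epsilon_d,\epsilon_y)$ |
|---|---|---|
| $0$ | $(1,2,4)/\sqrt2$ | $(3/2,\,1,\,1)$ |
| $1$ | $(1,1,1)$ | $(1,\,2,\,3)$ |

Every $\Sigma$ near $\Sigma^*$ also has both representations. To see this, let $s_{ij}$ be the covariances of $(Z,D,Y-\beta D)$ under $\Sigma$, and set

$$\alpha_z=\sqrt{s_{12}s_{13}/s_{23}},\qquad\alpha_d=s_{12}/\alpha_z,\qquad\gamma=s_{13}/\alpha_z.$$

The three residual variances stay positive by continuity.

Let $\mathcal S$ be the open cone generated by a small ball around $\Sigma^*$. For $\beta\in\{0,1\}$ and $\Sigma\in\mathcal S$, define

$$\lambda_\beta(\Sigma)=(\alpha_z,\ \alpha_d,\ \beta\alpha_d+\gamma)/\alpha_z .$$

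This vector is bounded on $\mathcal S$ and unchanged when $\Sigma$ is scaled.

Let $G\sim N(\mu,\Sigma)$ with $\Sigma\in\mathcal S$, let $\tau>0$, and let $V$ be independent of $G$, skewed and finitely supported. Then

$$G+\tau\lambda_\beta(\Sigma)V\tag{11}$$

is a stratum with effect $\beta$. Its confounder is the standardization of $\alpha_zU_0+\tau V$, where $U_0$ is standard Gaussian. Its other noises are Gaussian. It satisfies Assumption 1 and has the form stated in the theorem.

**Step 3: matching moments in three dimensions.** Fix $L$, and let $\nu$ be $\nu^L$ or $\nu^\infty$. For $\theta=(\mu,\Sigma)$ and $u\in\mathbb R^3$, let $\mathcal B(\theta,u)$ be the mixture of the laws of $G+uV$, with the law of $V$ drawn from $\nu$. Call it a *$\beta$-block* if $\Sigma\in\mathcal S$ and $u$ is a positive multiple of $\lambda_\beta(\Sigma)$. By (11), a $\beta$-block is a population with effect $\beta$.

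Let $\mathcal G_L$ be the linear span of the vectors $\Phi_L$ of single Gaussian laws on $\mathbb R^3$. The vector $\Phi_L(\mathcal B(\theta,u))$ depends on $\nu$ only through $\Phi_L(\nu)$. We may therefore compute it with a Gaussian mixture in place of $\nu$, which shows that

$$\Phi_L(\mathcal B(\theta,u))\in\mathcal G_L.\tag{12}$$

Gaussian moments are polynomials in $\theta$, so the Gaussians with $\theta$ in the open set $\mathbb R^3\times\mathcal S$ span $\mathcal G_L$. Choose $\theta_i=(\mu_i,\Sigma_i)$ in this set such that the vectors $\Phi_L(\mathcal B(\theta_i,0))$ form a basis. Let $\bar\phi$ be their average.

By (12) and continuity of matrix inversion, there is $r_0>0$ with the following property. Whenever all $|u_i|\le r_0$, every $\phi\in\mathcal G_L$ with $|\phi-\bar\phi|\le r_0$ can be written as

$$\phi=\sum_i\omega_i\,\Phi_L(\mathcal B(\theta_i,u_i)),\qquad\omega_i>0.\tag{13}$$

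Fix $\tau>0$ such that $\tau|\lambda_\beta|\le r_0$ on $\mathcal S$ for both values of $\beta$.

**Step 4: proof of (a).** Use $\nu=\nu^\infty$, and now let $\mathcal A_\beta$ consist of the finite positive combinations of $\beta$-blocks. These families are closed under dilation.

Given $\nu_\beta\in\mathcal A_\beta$, the difference $\psi=\Phi_L(\nu_0)-\Phi_L(\nu_1)$ lies in $\mathcal G_L$ by (12). Choose $t>0$ with $t|\psi|\le r_0$. Applying (13) with $u_i=\tau\lambda_\beta(\Sigma_i)$ gives $\nu'_\beta\in\mathcal A_\beta$ with

$$\Phi_L(\nu_0')=(\bar\phi-t\psi)/t,\qquad\Phi_L(\nu_1')=\bar\phi/t.$$

This is (10), and Lemma 3 proves (a).

**Step 5: proof of (b).** Apply Step 3 at order $\ell=3L$, with $\nu=\nu^\ell$. For small $\eta>0$, all the matrices $\Sigma^*+\eta^2\Sigma_i$ lie in $\mathcal S$. For each $\beta$, apply (13) with

$$\phi=\bar\phi,\qquad u_i=\tau\lambda_\beta(\Sigma^*+\eta^2\Sigma_i).$$

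The weights sum to one, as the moment of order zero shows. Let $H_\beta\in\mathbb R^{15}$ have the five-unit law of the resulting mixture. Then $H_0$ and $H_1$ have the same moments up to order $\ell$, and $\mathbb E|H_\beta|^{\ell+1}$ is bounded uniformly in $\eta$.

Multiply each unit by $\eta$ and add independent $N(0,\Sigma^*)$ noise. This produces

$$\Pi_\beta=\sum_i\omega_i\,\mathcal B\big((\eta\mu_i,\ \Sigma^*+\eta^2\Sigma_i),\ \eta u_i\big),$$

a combination of $\beta$-blocks with finitely many strata. Its five-unit density is $y\mapsto\mathbb E\,\varphi(y-\eta H_\beta)$, where $\varphi$ is the density of five independent $N(0,\Sigma^*)$ vectors.

All derivatives of $\varphi$ are integrable. The Taylor expansion of $\varphi(\cdot-\eta z)$ to order $\ell$ therefore has a remainder of $L^1$ norm $O(\eta^{\ell+1}|z|^{\ell+1})$. The expected Taylor polynomials agree for $\beta=0,1$. So the total variation distance is $O(\eta^{3L+1})$.

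As $\eta\to0$, the coefficients and noise variances tend to those in the table, the intercepts tend to zero, and the $L^{2n}$ norms stay bounded. Since $\nu^\ell$ has finitely many components, there is a constant $C$ such that every stratum has $|\kappa_3(U)|\ge\eta^3/C$.

Take $\eta=(Cc)^{1/3}$. For small $c$, all strata lie in $\mathcal C_n(c)$, and the distance is $O(c^{L+1/3})$, which is at most $c^L$. ∎

### A.6 Proof of Corollary 1

**Upper bound.** Let $\pi_k$ be the level probabilities and put $M=K^{5/6}$. In a sample of Poisson size with mean $M$, the level counts are independent. Level $k$ has at least six units with probability at least $\min(M\pi_k,1)^6/(720e)$. Moreover,

$$\sum_k\min(M\pi_k,1)^6\ge1.$$

Indeed, either one term equals one, or convexity bounds the sum below by $M^6/K^5=1$. Some level therefore has six units with probability at least $q=1-e^{-1/(720e)}$.

By Markov's inequality, the Poisson size exceeds $2M/q$ with probability at most $q/2$. Hence a batch of $\lceil2M/q\rceil$ units contains six from one level with probability at least $q/2$. By Markov's inequality again, $\lceil12B/q\rceil$ batches yield $B$ such groups with probability at least $5/6$.

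Select the groups using only the covariates. Conditionally on the covariates they are independent, so Theorem 2 applies with $B=\lceil(c\rho)^{-p}\rceil$. The total failure probability is at most $1/3$.

**Lower bound.** Take $\Pi_0,\Pi_1$ from Theorem 3(b) with distance at most $c^{L+1}$, where $c\le1/4$. Let $X$ be uniform. Under hypothesis $\beta$, assign to each level an independent stratum from $\Pi_\beta$. Every assignment is an admissible instance with effect $\beta$.

Let $N\le\min\{K^{5/6},c^{-L}\}$. Some level receives six or more units with probability at most $\binom N6K^{-5}\le1/720$.

Condition on covariates for which this does not happen. The occupied levels are independent, and the data in each follow a marginal of the five-unit law. The total variation distance between the two hypotheses is therefore at most

$$\tfrac1{720}+Nc^{L+1}\le\tfrac1{720}+c<\tfrac13 .$$

An estimator with error at most $1/3$ and success probability $2/3$ would force this distance to be at least $1/3$.

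Finally, suppose $N_n(K,c,1/3)\le CK^\theta c^{-p}$. Taking $c=K^{-5/(6L)}$ and letting $K\to\infty$ gives $\theta\ge\frac56(1-p/L)$. Since $L$ is arbitrary, $\theta\ge5/6$. ∎

### A.7 Proof of Theorem 4

**Three units.** Suppose two such populations have effects $\beta\ne\beta'$ and the same three-unit cross moments up to order five. By (2) and $J_3=T_3$, they share the polynomials $\mathbb E_\Pi J_3^D(b)$ and $\mathbb E_\Pi J_3^Y(b)$. By (5), both polynomials vanish at $\beta$ and at $\beta'$.

The first polynomial equals $(\beta-b)\zeta$, where

$$\zeta=\mathbb E_\Pi\big[\alpha_z\alpha_d\big(\kappa_3(\epsilon_d)-\alpha_dv\kappa_3(U)\big)\big].$$

Hence $\zeta=0$. By (5), $\zeta$ is also the coefficient of $(\beta-b)^3$ in the second polynomial. That polynomial thus has degree at most two, so its derivatives at the two roots sum to zero.

Its derivative at $\beta$ is $\mathbb E_\Pi[\alpha_z\kappa_3(U)v\gamma^2]\ge0$. The same formula under $\Pi'$ gives its derivative at $\beta'$. Both derivatives must vanish, so $\gamma=0$ almost surely in both populations. Each effect then equals $\mathbb E_\Pi\operatorname{Cov}(D,Y)/\mathbb E_\Pi\operatorname{Var}D$, a contradiction.

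**Two units.** Repeat Lemma 3 and Steps 1–4 of A.5 with two units in place of five, using only laws with $\kappa_3>0$. Dilations preserve this sign, and the strata (11) then satisfy $\kappa_3(\alpha_zU)>0$. Only the separation argument in Step 1 changes.

Gaussian moment vectors are interior to $\mathcal V$, so they are limits of positively skewed ones. The separating polynomial $Q$, now of degree at most two, therefore vanishes on Gaussians.

With $A(t)=\sum_k a_kt^k$, write $Q=\mathcal L\big(A(t_1)A(t_2)\big)$. Here $\mathcal L$ is a linear functional on symmetric power series that depends on finitely many coefficients. Vanishing on Gaussians means that

$$\mathcal L\Big(\exp\big(\mu(t_1+t_2)+\tfrac12\sigma^2(t_1^2+t_2^2)\big)\Big)=0\qquad\text{for all }\mu,\sigma.$$

Thus $\mathcal L$ annihilates every polynomial in $t_1+t_2$ and $t_1^2+t_2^2$. These are all the symmetric polynomials in two variables, so $Q=0$. This is the contradiction needed in Step 1. ∎
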